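# The Cryptographic Hardness of Private Synthetic Graphs for Joint Degrees, Triangles and Subgraph Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A main reason to release graph statistics under differential privacy is to build a synthetic graph from them. Releasing the statistics is now well understood. We show that, under cryptographic assumptions, building the graph is intractable, even for an algorithm that can inspect the sensitive input.

Assume that some function with circuits of size $S$ is one-way against adversaries of size $2^{\Omega(S^\beta)}$, for some $\beta>1/2$. We consider polynomial-time algorithms with $(\varepsilon,n^{-1.1})$ edge privacy, for any constant $\varepsilon$. On suitable graphs of maximum degree $n^{o(1)}$, every such algorithm has total error $n^{1-o(1)}$ on the joint degree matrix, the 2-star count and the triangle count. Error $n^{o(1)}$ is achievable in exponential time. It is also achievable in polynomial time if the triangle count is dropped, or if joint degrees are replaced by degrees.

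Under the same assumption, we prove a similar gap for the counts of all connected subgraphs up to a size $k=o(\log n)$, in forests of maximum degree four. Finally, for inverse polynomial $\varepsilon$, we show that hardness on efficiently samplable graphs is equivalent to the existence of one-way functions.

**Keywords:** Differential privacy; synthetic graphs; subgraph counting; one-way functions

## 1. INTRODUCTION

Analysts of a sensitive network usually want a graph to work with, since that is what their tools take as input. A decade of work in differential privacy has therefore followed a two-step plan: release some statistics of the input, then produce a graph that has those statistics.

The first step has been a success. Smooth sensitivity [15], the ladder functions of Zhang et al. [26] and their successors release subgraph counts with small, provable error. The second step has lagged behind. Zhang et al. pass their counts to a Kronecker model, and other systems use edge-swapping heuristics. These generators are evaluated empirically, and they do not inherit the error bounds of the counts they receive.

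One might blame the plan itself. Reconstructing a graph from noisy numbers discards the one solution that the curator already holds, which is the input graph. A better algorithm could use the input as a guide, for example by perturbing it or by starting a search from it. So the real question is whether *any* efficient private algorithm can produce a graph about as accurate as the released statistics.

In this paper, we give a conditional negative answer. It holds already for degree correlations and clustering, two of the standard measures by which graph generators are judged.

### 1.1 Our Contributions

A satisfactory synthesizer should meet the following criteria:

1. It should satisfy edge differential privacy, with constant $\varepsilon$ and $\delta\le n^{-1.1}$;
2. It should preserve the joint degree matrix, together with the numbers of 2-stars and triangles;
3. It should run in polynomial time;
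4. On graphs with $n$ nodes and maximum degree $n^{o(1)}$, its total error should be at most $n^{1-c}$ for some constant $c>0$.

Any three of these can be met. We prove that all four cannot, if there is a function with circuits of size $S$ and one-wayness $2^{\Omega(S^\beta)}$ for some $\beta>1/2$. We call this assumption $\mathrm{OW}(\beta)$. Table 1 summarizes the results.

**Table 1: Total error of a private synthetic graph. Upper bounds are unconditional, for $\varepsilon\le1$. Lower bounds assume $\mathrm{OW}(\beta)$ with $\beta>1/2$, and hold for a suitable degree bound $D=n^{o(1)}$ or pattern size $k=o(\log n)$.**

| Statistics | Unbounded time | Polynomial time |
|---|---|---|
| degrees, 2-stars, triangles | $O(D^4/\varepsilon)$ | $O(D^5/\varepsilon)$ |
| joint degrees, 2-stars | $O(D^4/\varepsilon)$ | $O(D^5/\varepsilon)$ |
| joint degrees, 2-stars, triangles | $O(D^4/\varepsilon)$ | more than $n/D^{10}$ |
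| connected patterns with at most $k$ edges, in forests of degree at most 4 | $2^{O(k)}/\varepsilon$ | more than $n/16^k$ |

Under $\mathrm{OW}(1)$, we may take $D$ polylogarithmic and $k=O(\log\log n)$. The gap is then between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$. So an efficient synthesizer beats the empty graph by at most a polylogarithmic factor.

Some cryptographic assumption is necessary for hardness on efficiently samplable inputs. For $\varepsilon=n^{-\gamma}$ and degree at most $n^\gamma$, with $\gamma$ small, we prove that such hardness is equivalent to the existence of one-way functions (Theorem 6.3).

**Outline of the Development.** We start from the idea behind the hardness of synthetic tables [6, 24]. If every row carries a digital signature, then an efficient algorithm can produce a valid row only by copying one. There are two obstacles to using this idea for graphs.

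First, edge privacy protects one bit, whereas a signed row has many. We therefore leave the signature unprotected and attach to it a secret that occupies only $o(\log n)$ edges (Section 3).

Second, our statistics ignore node names. The output need not consist of rows at all, and may realize the statistics in an unrelated way. We handle this by making the input *extremal*: it has as many triangles as its joint degrees allow. Any graph with nearly the same statistics must then split into small components, and their degrees spell out rows (Section 4).

Section 5 derives the lower bounds, and Section 6 gives the algorithms.

### 1.2 Previous Work on Graph Synthesis

The joint degree matrix is the second level of the $dK$-series of Mahadevan et al. [16]. Sala et al. [22] and Wang and Wu [25] generate private graphs from it. Proserpio et al. [19] fit richer noisy measurements, including triangle statistics, by a Markov chain. Jorgensen et al. [14] target degrees and triangles. Mir and Wright [17] and Zhang et al. [26] fit Kronecker models to private star and triangle counts.

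Without privacy, a joint degree matrix can be realized in polynomial time [23], while exact realization at the next level of the series is NP-hard [4]. That hardness result does not settle our question. A synthesizer is handed a valid realization, and we allow it a large error.

The closest results to ours are those of Dwork et al. [6] and Ullman and Vadhan [24]. The latter show, from one-way functions, that synthetic tables preserving two-way marginals are hard to generate. They assume named columns and privacy for whole rows. The signature argument in Theorem 3.1 is adapted from these two papers.

## 2. PRELIMINARIES

Graphs are simple and undirected. We write $d_v$ for the degree of node $v$, $N(v)$ for its neighbors, and $N[v]=N(v)\cup\{v\}$. Logarithms are base two, except for $\ln$.

### 2.1 Differential Privacy

A *synthesizer* is a randomized algorithm that maps a graph on nodes $\{1,\dots,n\}$ to a graph. In our lower bounds, the output may have any number of nodes.

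DEFINITION 2.1 (EDGE PRIVACY). *A synthesizer $\mathcal A$ is $(\varepsilon,\delta)$-private if, for all graphs $g,g'$ differing in one edge and every set $O$ of outputs,*
$$\Pr[\mathcal A(g)\in O]\le e^{\varepsilon}\Pr[\mathcal A(g')\in O]+\delta .$$

If $g$ and $g'$ differ in at most $r$ edges, repeated use of the definition gives
$$\Pr[\mathcal A(g')\in O]\ge e^{-r\varepsilon}\Pr[\mathcal A(g)\in O]-r\delta. \tag{1}$$

We call an algorithm *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms.

### 2.2 Graph Statistics

Let $f_H(g)$ be the number of subgraphs of $g$, not necessarily induced, that are isomorphic to $H$. In particular, $f_\triangle$ counts triangles and $f_{2\star}$ counts paths with two edges. The global clustering coefficient is $3f_\triangle/f_{2\star}$.

For $1\le a\le b$, let $J_{ab}(g)$ be the number of edges whose endpoints have degrees $a$ and $b$. These numbers form the *joint degree matrix* $J(g)$.

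DEFINITION 2.2 (ERROR). *For graphs $g$ and $h$, let*
$$\mathrm{err}(g,h)=\|J(g)-J(h)\|_1+|f_{2\star}(g)-f_{2\star}(h)|+|f_\triangle(g)-f_\triangle(h)|,$$
$$\mathrm{err}_k(g,h)=\sum_H|f_H(g)-f_H(h)|,$$
*where $H$ ranges over the isomorphism types of connected graphs with between $1$ and $k$ edges.*

Note that
$$f_{2\star}=\sum_{a\le b}\frac{a+b-2}{2}\,J_{ab}. \tag{2}$$
So the 2-star term adds no new statistic. It only penalizes nodes of very high degree. Without it, a synthesizer could supply $n$ missing triangles by adding one clique with $O(n^{2/3})$ edges.

### 2.3 Cryptographic Tools

The size of a circuit is its number of nodes, meaning inputs and gates of fan-in at most two. One-way functions are understood in the usual sense, with security against polynomial-size circuits [11]. We also use a quantitative version.

DEFINITION 2.3 (ASSUMPTION $\mathrm{OW}(\beta)$, FOR $0<\beta\le1$). *There are a constant $c>0$ and a $\mathrm{poly}(S)$-time sampler of circuits $F$ of size at most $S$ with the following property. For all large $S$, no circuit of size $2^{cS^\beta}$, given $F$ and $F(x)$ for uniform $x$, finds a preimage of $F(x)$ with probability at least $2^{-cS^\beta}$.*

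Any exponentially hard one-way function on $\lambda$ bits with circuits of size $\lambda^{2-\Omega(1)}$ gives $\mathrm{OW}(\beta)$ for some $\beta>1/2$. Goldreich's function [10] has linear size and is a standard candidate for $\mathrm{OW}(1)$.

A *forger* for a signature scheme sees the verification key and may request signatures. It succeeds if it produces a valid signature on a message that it did not request.

FACT 2.1 (ROMPEL [21]). *If one-way functions exist, there is a signature scheme running in time polynomial in its security parameter $\kappa$ and the message length, against which polynomial-size forgers have negligible success probability.*

The reduction behind this fact is black-box with polynomial overhead. Hence under $\mathrm{OW}(\beta)$ there is $\beta'>0$ such that forgers of size $2^{\kappa^{\beta'}}$ succeed with probability at most $2^{-\kappa^{\beta'}}$.

## 3. OVERVIEW OF THE REDUCTION

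This section proves hardness for any way of encoding bit strings as graphs that has two properties. Encodings with these properties are built in Sections 4 and 5.2.

### 3.1 A Puzzle with a Sparse Secret

Fix a circuit $F$ of size at most $S$, and a verification key for messages of $S$ bits. Outputs of $F$ are padded to this length. Let $C(x,\sigma)$ be the circuit that computes $F(x)$ and accepts if $\sigma$ is a valid signature on it. Let $V$ bound the number of nodes of $C$ outside $F$.

We describe a computation of $C$ by grouping its nodes into blocks, as in standard reductions to the clique problem [3]. Choose a block size $m$ and put $r=\lceil S/m\rceil$. Split the nodes of $F$ into at most $r$ *secret blocks*, each with at most $m$ nodes. Every other node of $C$ forms a *public block* by itself.

A *state* of a block assigns bits to its nodes and to the nodes that feed them. It must evaluate each gate of the block correctly. If the block contains the output gate of $C$, it must give that gate the value 1. States of different blocks *clash* if they disagree on some node.

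A block of $j$ nodes has at most $8^j$ states. So we can give each state its own coordinate in a vector $z$ of length
$$L=8^m r+8V,$$
leaving any remaining coordinates unused. Note that $L\ge16$ and $r\le L/8$. Define
$$Q(z)=\sum_{\text{blocks }B}\Big(1-\sum_{\text{states }s\text{ of }B}z_s\Big)^2+\sum_{\{s,s'\}\text{ clash}}z_sz_{s'} . \tag{3}$$
A *solution* is a vector $z\in\{0,1\}^L$ with $Q(z)=0$.

LEMMA 3.1. *The following hold.*

*(a) The absolute values of the coefficients of $Q$ sum to at most $2L^2$.*

*(b) From any solution, one can efficiently read off a pair $(x,\sigma)$ accepted by $C$.*

*(c) Every accepted pair $(x,\sigma)$ gives a solution $z$. Let $z^\circ$ be obtained from $z$ by zeroing the coordinates of the secret blocks. Then $z^\circ$ differs from $z$ in at most $r$ positions, and it is efficiently computable from $C$, $F(x)$ and $\sigma$.*

PROOF. (a) The constant term is at most $L$. The linear terms contribute at most $2L$, and the quadratic terms at most $L^2$.

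(b) A solution selects exactly one state in each block, and no two selected states clash. They therefore merge into one assignment to all nodes. This assignment is an accepting computation of $C$.

(c) Select in each block the state that occurs in the computation of $C(x,\sigma)$, and set all other coordinates to zero. Each secret block contributes a single 1. The public states involve only $\sigma$, the outputs of $F$, and gates computed from these. □

### 3.2 From Encodings to Hardness

An *encoding* maps each $z\in\{0,1\}^L$, in polynomial time, to a graph $G(z)$ on a fixed set of $w\ge L$ nodes. Assume $w\le n$ and let $T=\lfloor n/w\rfloor$. The *graph of* $z^1,\dots,z^T$ is the disjoint union of $G(z^1),\dots,G(z^T)$, padded to $n$ nodes with isolated nodes.

PROPERTY 3.1 (ONE-EDGE PROPERTY). *Flipping one bit of $z$ changes exactly one edge of $G(z)$.*

PROPERTY 3.2 (DECODING WITH TOLERANCE $\tau$). *There is a decoder that turns a graph $h$ into a list of vectors in $\{0,1\}^L$, in time polynomial in $L$ and the size of $h$. If $g$ is the graph of $T$ solutions, and the error of $h$ relative to $g$ is at most $\tau T$, then the list contains a solution.*

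The *hard distribution* is sampled as follows:

1. Draw $F$ and a key pair.
2. For $t=1,\dots,T$, draw a uniform input $x_t$, and sign $y_t=F(x_t)$ to get $\sigma_t$.
3. Let $z^t$ be the solution given by $(x_t,\sigma_t)$, and output the graph $g$ of $z^1,\dots,z^T$.

THEOREM 3.1. *Let all parameters depend on $n$. Suppose that circuits of size $n^{O(1)}$ invert $F$ or forge signatures only with probability $n^{-\omega(1)}$, and that the encoding has Properties 3.1 and 3.2. Suppose also that $r\varepsilon\le0.1\ln n$ and $\delta\le n^{-1.1}$.*

*Then for every efficient $(\varepsilon,\delta)$-private synthesizer and all large $n$, the probability of error at most $\tau T$ on the hard distribution is less than $1/2$.*

PROOF. Suppose that $\mathcal A$ attains this error with probability at least $1/2$ for infinitely many $n$. Run the decoder on $\mathcal A(g)$, take the first solution in its list, and apply Lemma 3.1(b). With probability at least $1/2$, we obtain $(x,\sigma)$ such that $\sigma$ is a valid signature on $F(x)$.

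*The output repeats an input message.* A forger can carry out this whole experiment by requesting signatures on $y_1,\dots,y_T$. It succeeds whenever a pair is found with $F(x)\notin\{y_1,\dots,y_T\}$. For large $n$, this has probability at most $0.1$. Hence, for an independent uniform index $t$,
$$\Pr[\text{a pair is found and }F(x)=y_t]\ge \frac{0.4}{T}\ge\frac{0.4\,w}{n}.$$

*It still does so when the secret is removed.* Let $g'$ be $g$ with $G(z^t)$ replaced by $G((z^t)^\circ)$. By Lemma 3.1(c) and Property 3.1, the two graphs differ in at most $r$ edges. Fix $t$ and all the choices made in sampling $g$. The event above is then a set of outputs of $\mathcal A$, so (1) applies. Averaging over the fixed choices, the same event for $\mathcal A(g')$ has probability at least
$$n^{-0.1}\cdot\frac{0.4\,w}{n}-rn^{-1.1}=(0.4w-r)\,n^{-1.1}\ge n^{-1.1}.$$
The last step uses $w\ge L\ge16$ and $r\le L/8$.

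*This inverts $F$.* Given a challenge $(F,y)$, generate a key pair, choose $t$, and set $y_t=y$. Sample the other inputs and sign all $T$ messages. By Lemma 3.1(c), we can now build $g'$ without knowing $x_t$, and it has exactly the distribution above. Running $\mathcal A$ and decoding finds a preimage of $y$ with probability at least $n^{-1.1}$. This is a contradiction. □

## 4. THE THRESHOLD ENCODING

We now construct an encoding for the error measure $\mathrm{err}$. Put $D=5L$.

DEFINITION 4.1 (THRESHOLD ENCODING). *The graph $G(z)$ consists of a clique $c_1,\dots,c_L$ and an independent set $u_1,\dots,u_{4L+1}$. Node $c_i$ is adjacent to $u_j$ exactly when $j\le 2L+2i+z_i$.*

This graph has $w=D+1$ nodes and satisfies Property 3.1. Each $u_j$ has degree at most $L$, while
$$d_{c_i}=3L-1+2i+z_i . \tag{4}$$

In any graph, call a node a *spine node* if its degree lies in $\{3L+1,\dots,5L\}$. Equation (4) gives each spine node a unique *index* $i\in\{1,\dots,L\}$ and a unique *bit*.

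Throughout this section, $g$ is the graph of $T$ solutions, $h$ is an arbitrary graph, and $E=\mathrm{err}(g,h)$.

### 4.1 Few Edges Are Bad

The *slack* of an edge $uv$ with $d_u\le d_v$ is the nonnegative integer
$$d_u-1-|N(u)\cap N(v)|.$$
We call the edge *tight* if its slack is zero, or equivalently if $N[u]\subseteq N[v]$. Graphs in which every edge is tight are the trivially perfect graphs [12]. Each triangle contains three edges, so
$$\text{total slack}=\sum_{a\le b}(a-1)J_{ab}-3f_\triangle . \tag{5}$$

Every edge of $G(z)$ is tight. Indeed, $N[c_i]\subseteq N[c_j]$ for $i<j$, and $N[u_j]\subseteq N[c_i]$ whenever $u_j$ is adjacent to $c_i$. Thus (5) vanishes on $g$.

Call an edge *high* if one of its endpoints has degree greater than $D$. Call it *bad* if it is high, or is not tight, or joins two spine nodes of the same index.

LEMMA 4.1. *The graph $h$ has at most $E$ high edges and at most $3DE$ bad edges.*

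PROOF. High edges, and edges joining two spine nodes of the same index, are counted by entries of $J$ that vanish on $g$. Together they number at most $E$.

For $a\le b\le D$, the coefficients of $J_{ab}$ in (2) and (5) are at most $D-1$. So the edges of $h$ that are not high contribute at least $f_{2\star}(g)-(D-1)E$ to (2). Since $f_{2\star}(h)\le f_{2\star}(g)+E$, the high edges contribute at most $DE$ to (2). Because $a-1\le(a+b-2)/2$, they also contribute at most $DE$ to the sum in (5).

Comparing (5) for $h$ and $g$, the total slack of $h$ is at most
$$(D-1)E+DE+3E=(2D+2)E.$$
This bounds the number of edges that are not tight. In all, at most $(2D+3)E\le3DE$ edges are bad. □

### 4.2 The Output Splits into Rows

A few bad edges might seem able to spoil a very large component. The next lemma rules this out. Call a component *clean* if it contains no bad edge, and let $h'$ be the union of the clean components of $h$.

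LEMMA 4.2. *Every clean component has at most $D+1$ nodes, and $\|J(h')-J(g)\|_1\le4D^4E$.*

PROOF. Call a node *dirty* if it is an endpoint of a bad edge. Let $v$ be a node with no dirty node within distance two. Let $p$ be a node of maximum degree in $N[v]$.

Every edge $px$ is tight. If $d_x>d_p$, then $v\in N[p]\subseteq N[x]$, so $x\in N[v]$. This contradicts the choice of $p$. Hence $N[x]\subseteq N[p]$ for every neighbor $x$ of $p$, which means that the component of $v$ is exactly $N[p]$.

All nodes of $N[p]$ lie within distance two of $v$, so this component is clean. It has $d_p+1\le D+1$ nodes. This proves the first claim. It also shows that every node outside $h'$ is within distance two of a dirty node.

By Lemma 4.1, there are at most $6DE$ dirty nodes. A node that is not dirty has degree at most $D$, and so does each of its neighbors. The number of nodes outside $h'$ is therefore at most
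$$6DE(1+D+D^2)\le7D^3E.$$
These nodes span at most $3.5D^4E$ edges that are not high, and at most $E$ high edges. Deleting whole components leaves all other degrees unchanged. Thus $\|J(h')-J(g)\|_1\le 3.5D^4E+2E\le4D^4E$. □

LEMMA 4.3. *The spine nodes of a clean component are pairwise adjacent and have distinct indices.*

PROOF. Suppose that two spine nodes $x,x'$ of the component are not adjacent. Each has at least $3L+1$ neighbors among the other nodes, of which there are at most $5L-1$. So they have more than $L$ common neighbors.

Let $p$ be a common neighbor. The edge $px$ is tight and $x'\in N[p]\setminus N[x]$, so $N[x]\subseteq N[p]$. Hence $p$ is a spine node, and it is adjacent to every other common neighbor.

The common neighbors thus form a clique of more than $L$ spine nodes. Two of them share an index, which gives a bad edge. This contradiction shows that the spine nodes are pairwise adjacent. Their indices are then distinct, since the component is clean. □

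### 4.3 Decoding

Call a clean component *complete* if all $L$ indices occur in it, and *partial* if some but not all occur. The bits of the spine nodes of a complete component form a vector in $\{0,1\}^L$. The decoder lists these vectors, one for each complete component.

THEOREM 4.1. *For the error measure $\mathrm{err}$, the threshold encoding has Property 3.2 with $\tau=D^{-8}$.*

PROOF. Suppose that $E\le T/D^8$, and put $E'=4D^4E$. Let $n_i$ be the number of spine nodes of index $i$ in $h'$. Let $e_{ij}$ be the number of edges between indices $i$ and $j$, for $i\ne j$.

Both are linear functions of $J$ with coefficients in $[0,1]$. For $n_i$, this is because each endpoint of index $i$ and degree $a$ can be counted with weight $1/a$. Both functions equal $T$ on $g$. By Lemma 4.2, they are within $E'$ of $T$ on $h'$.

By Lemma 4.3, exactly $n_i-e_{ij}\le2E'$ clean components contain index $i$ but not index $j$. So there are at most $2L(L-1)E'$ partial components.

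Now take a monomial $1$, $z_i$ or $z_iz_j$. Its sum over $z^1,\dots,z^T$ equals a sum of at most four entries of $J(g)$. To see this, choose two distinct indices that include its variables, and count the edges between them whose bits make the monomial equal to 1.

By Lemma 4.3, each clean component contributes at most 1 to the same sum of entries of $J(h')$. A complete component contributes exactly the value of the monomial at its vector. Therefore the sums of the monomial over the decoded list and over $z^1,\dots,z^T$ differ by at most
$$\Gamma=E'+2L(L-1)E'\le 8L^2D^4E\le D^6E/3 .$$

In particular, the list has at least $T-\Gamma$ members. Each $z^t$ is a solution, so by Lemma 3.1(a) the sum of $Q$ over the list is at most $2L^2\Gamma$. Finally,
$$(2L^2+1)\Gamma\le D^8E/3<T.$$
So the sum of $Q$ over the list is smaller than the length of the list. Since $Q$ takes nonnegative integer values, some member is a solution. □

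## 5. APPLICATIONS

We first choose the parameters of the puzzle.

LEMMA 5.1. *Assume $\mathrm{OW}(\beta)$ with $\beta>1/2$. The security hypothesis of Theorem 3.1 can be met with $r=o(\log n)$ and $L=n^{o(1)}$. If $\beta=1$, it can be met with $r=o(\log n)$ and $L=(\log n)^{O(1)}$.*

PROOF. Choose $\theta$ with $1/\beta<\theta<2$. Set $S=\lceil(\log n)^\theta\rceil$ and $m=\lceil\sqrt S\rceil$. Then $2^{cS^\beta}=n^{\omega(1)}$, while $m$ and $r$ are both $o(\log n)$.

If $\beta=1$, set instead $S=\lceil\log n\sqrt{\log\log n}\rceil$ and $m=\lceil\log\log n\rceil$. Then $2^{cS}=n^{\omega(1)}$ and $r=o(\log n)$, and $8^m$ is polylogarithmic.

In both cases, let the security parameter of the signature scheme be a sufficiently large power of $\log n$. By Section 2.3, forgers of size $n^{O(1)}$ then succeed with probability $n^{-\omega(1)}$, and $V=(\log n)^{O(1)}$. □

### 5.1 Joint Degrees and Triangles

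THEOREM 5.1. *Assume $\mathrm{OW}(\beta)$ for some $\beta>1/2$. There are $D=n^{o(1)}$ and a polynomial-time samplable distribution on $n$-node graphs $g$ of maximum degree at most $D$ with the following property. For every constant $\varepsilon>0$, every efficient $(\varepsilon,n^{-1.1})$-private synthesizer $\mathcal A$, and all large $n$,*
$$\Pr\big[\mathrm{err}(g,\mathcal A(g))\le n/D^{10}\big]<1/2 .$$
*Under $\mathrm{OW}(1)$, one may take $D=(\log n)^{O(1)}$.*

PROOF. Use the parameters of Lemma 5.1 and the threshold encoding. For large $n$, we have $r\varepsilon\le0.1\ln n$ and $T=\lfloor n/(D+1)\rfloor\ge n/D^2$. Now apply Theorems 3.1 and 4.1. □

The theorem also covers node privacy, which implies edge privacy. It likewise covers more detailed targets, such as joint degrees together with the 2-star and triangle counts broken down by degree. The $\ell_1$ error on such a target is at least $\mathrm{err}$.

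### 5.2 Subgraph Counts in Forests

We turn to plain subgraph counts. Let $\ell=\lceil\log L\rceil$ and $k=8\ell+8$.

DEFINITION 5.1 (TREE ENCODING). *Build $G(z)$ from the complete binary tree of depth $\ell$ as follows.*

*(i) Subdivide every edge twice.*

*(ii) On each edge leading to a left child, attach a pendant node to the upper subdivision node. On each edge leading to a right child, attach one to the lower subdivision node.*

*(iii) Attach two pendant nodes to the root.*

*(iv) For $i=1,\dots,L$, add a spare node, and join it to the $i$th leaf of the binary tree exactly when $z_i=1$.*

This is a forest with $L\le w\le17L$ nodes, and it satisfies Property 3.1. The root has degree four, and all other nodes have degree at most three.

LEMMA 5.2. *For the error measure $\mathrm{err}_k$, the tree encoding has Property 3.2 with $\tau=8^{-k}$.*

PROOF. The proof has three steps.

(1) *Rooted counts read the bits.* Let $A_0$ be the 4-star, rooted at its center. For $1\le i\le L$, let $A_i$ be the rooted subtree of $G(1,\dots,1)$ consisting of:

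- the four edges at the root;
- the path from the root to the $i$th spare node;
- the $\ell$ pendant edges at the subdivision nodes of that path.

This tree has $4\ell+4=k/2$ edges. For a node $v$ of any graph, let $X_i(v)$ be the number of subgraphs that are copies of $A_i$ rooted at $v$.

In $G(z)$, all these counts vanish away from the root, since no other node has degree four. At the root, $X_0=1$. In a copy of $A_i$, the path has length $3\ell+1$, so it must end at a spare node. The positions of the pendant edges force each of its turns, and the remaining edges are then determined. Hence $X_i=z_i$ at the root.

(2) *Products of rooted counts are determined by subgraph counts.* This is the multiplication rule familiar from flag algebras [20]. In any graph, $\sum_vX_i(v)X_j(v)$ counts triples consisting of a node and two copies rooted there.

Group these triples by the union of the two copies, which is connected and has at most $k$ edges. The sum becomes $\sum_Hc_Hf_H$, with coefficients that do not depend on the graph. Each edge of $H$ lies in the first copy, the second, or both. Therefore $0\le c_H\le(k+1)3^k\le4^k$.

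Now suppose that $\mathrm{err}_k(g,h)\le 8^{-k}T$. Each such sum differs between $g$ and $h$ by at most $\Gamma=2^{-k}T$. The same holds for $\sum_vX_0(v)$, which is the number of 4-stars.

(3) *Some node carries a solution.* Let $\bar Q$ be the polynomial (3) with each $z_s$ replaced by $X_s$ and each constant 1 replaced by $X_0$. It takes a nonnegative integer value at every node of every graph, and it vanishes at every node of $g$. By step (2) and Lemma 3.1(a), it is nonzero at no more than $2L^2\Gamma$ nodes of $h$.

The number of nodes of $h$ with $X_0=1$ is at least
$$\sum_v\big(2X_0(v)-X_0(v)^2\big)\ge T-3\Gamma .$$
Since $2L^2+3<2^k$, some node has both $X_0=1$ and $\bar Q=0$. At that node, every coordinate used by $Q$ is 0 or 1. So the vector that records which of $X_1,\dots,X_L$ are positive is a solution.

The decoder lists this vector for every node. Color-coding [1] decides whether a given tree with at most $k$ edges has a copy rooted at a given node, in time $2^{O(k)}$ times a polynomial in the size of $h$. Since $2^{O(k)}=L^{O(1)}$, the decoder is efficient. □

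THEOREM 5.2. *Assume $\mathrm{OW}(\beta)$ for some $\beta>1/2$. There are $k=o(\log n)$ and a polynomial-time samplable distribution on $n$-node forests $g$ of maximum degree four with the following property. For every constant $\varepsilon>0$, every efficient $(\varepsilon,n^{-1.1})$-private synthesizer $\mathcal A$, and all large $n$,*
$$\Pr\big[\mathrm{err}_k(g,\mathcal A(g))\le n/16^{k}\big]<1/2 .$$
*Under $\mathrm{OW}(1)$, one may take $k=O(\log\log n)$.*

PROOF. Use the parameters of Lemma 5.1 and the tree encoding. Then $k=O(\log L)$, and for large $n$ we have $T\ge n/(34L)\ge n/2^k$. Now apply Theorem 3.1 and Lemma 5.2. □

## 6. WHAT CAN BE SYNTHESIZED

This section shows that the obstacle is computational, and identifies where it begins. We take $\varepsilon\le1$.

To obtain privacy on all inputs, we use the projection of Blocki et al. [2]. Fix an order on node pairs, and keep an edge if it is among the first $D$ edges at both of its endpoints. This leaves graphs of maximum degree at most $D$ unchanged. Changing one input edge changes at most three edges of the projection.

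We then add discrete Laplace noise to statistics of the projection [5]. With exact sampling, this is $(\varepsilon,0)$-private. A circuit can sample the noise to within total variation distance $n^{-2}$, which gives $\delta=O(n^{-2})$.

### 6.1 Degree Statistics

THEOREM 6.1. *For each item below, there is an $(\varepsilon,0)$-private synthesizer with $n$-node outputs that meets the stated bound with probability at least $0.9$, on every graph of maximum degree at most $D$.*

*(a) Total error $O(D^4/\varepsilon)$ on $J$, the degree histogram, $f_{2\star}$ and $f_\triangle$, in exponential time.*

*(b) Total error $O(D^5/\varepsilon)$ on $J$ and $f_{2\star}$, in polynomial time.*

*(c) Total error $O(D^5/\varepsilon)$ on the degree histogram, $f_{2\star}$ and $f_\triangle$, in polynomial time.*

PROOF. On the projected graph, the statistics in (a) have $O(D^2)$ coordinates and $\ell_1$ sensitivity $O(D)$. Release them with noise of scale $O(D/\varepsilon)$. With probability at least $0.9$, every coordinate is accurate to within a known bound $R=O(D^2/\varepsilon)$.

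We assume this event below. All remaining steps are post-processing, and if one of them cannot be completed we output the empty graph.

(a) Search for an $n$-node graph of maximum degree at most $D$ that is within $R$ of every released coordinate. The input is one such graph. Any such graph is within $2R$ of the input in each coordinate.

(b) Subtract $R$ from each released entry of $J$, and replace negative results by zero. Call the result $J'$. For each $a\le b$, output $\lfloor J'_{ab}/(ab)\rfloor$ disjoint copies of $K_{a,b}$.

Each entry of the resulting matrix is at most the true entry, and falls short of it by at most $2R+D^2$. A graph has $\sum J_{ab}(1/a+1/b)$ non-isolated nodes, so the output fits on $n$ nodes. The error on $J$ is $O(D^4/\varepsilon)$, and (2) gives the bound for $f_{2\star}$.

(c) In the same way, underestimate the number of nodes of each degree $d\ge1$. Divide these nodes into batches of $2d(d+1)$. At most $O(D^3/\varepsilon)$ non-isolated nodes of the input are left unaccounted for, and we make them isolated. This gives the bounds for the histogram and for $f_{2\star}$.

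A batch can be wired as $d+1$ copies of $K_{d,d}$, or as $2d$ copies of $K_{d+1}$. Using the first form everywhere gives no triangles. Using the second everywhere closes every 2-star, and so gives at least
$$f_{2\star}(g)/3-O(D^5/\varepsilon)\ge f_\triangle(g)-O(D^5/\varepsilon)$$
triangles. Switching one batch changes the count by $O(D^4)$. We switch the batches one at a time, and output the stage closest to the released triangle count. □

### 6.2 Forests

THEOREM 6.2. *On forests of maximum degree at most four, the following hold with probability at least $0.9$.*

*(a) An exponential-time $(\varepsilon,0)$-private synthesizer attains $\mathrm{err}_k\le2^{O(k)}/\varepsilon$.*

*(b) There is a constant $c_0>0$ such that, for $k\le c_0\log\log n$ and constant $\varepsilon$, a nonuniform efficient $(\varepsilon,O(n^{-2}))$-private synthesizer attains $\mathrm{err}_k\le n\,2^{-\Omega(\sqrt{\log n})}$.*

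PROOF. There are $q=2^{O(k)}$ trees with at most $k$ edges. After projection to degree four, their counts have $\ell_1$ sensitivity $2^{O(k)}$. So they can be released with total error $2^{O(k)}/\varepsilon$, with probability at least $0.95$. All other connected patterns have count zero in a forest.

For (a), output the forest of maximum degree at most four whose counts are closest in $\ell_1$ to the released ones.

For (b), choose $c_0$ so that, for large $n$, we have $q\le(\log n)^{1/4}$ and every count is at most $n\log n$. Divide the range of count vectors into cubes of side $n2^{-\sqrt{\log n}}$. There are $2^{O(\log^{3/4}n)}$ cubes. Hard-wire one forest for each cube that contains the counts of a forest, and output the stored forest closest to the release. □

So the pattern size $O(\log\log n)$ in Theorem 5.2 is optimal up to a constant factor, among bounds of the form $n/\mathrm{polylog}(n)$ against circuits.

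### 6.3 Equivalence with One-Way Functions

THEOREM 6.3. *Fix $0<\gamma\le1/20$, and let $\varepsilon=n^{-\gamma}$ and $\delta=n^{-1.1}$. The following are equivalent.*

*(i) One-way functions exist.*

*(ii) There is a polynomial-time samplable distribution on $n$-node graphs of maximum degree at most $n^\gamma$, on which every efficient $(\varepsilon,\delta)$-private synthesizer has $\Pr[\mathrm{err}\le n^{1-10\gamma}]<1/2$ for all large $n$.*

PROOF. Assume (i). Take a one-way function and the signature scheme of Fact 2.1, both with security parameter $\lfloor n^{\gamma'}\rfloor$, and set $m=1$. For sufficiently small $\gamma'>0$ and large $n$, we have $D=5L\le n^\gamma$ and $r\varepsilon\le1$. Theorems 3.1 and 4.1 then give (ii), as in the proof of Theorem 5.1.

Now assume that (i) fails, and consider any sampler of graphs of maximum degree at most $D=\lfloor n^\gamma\rfloor$. Define a polynomial-time function $\Phi_n$ on pairs of random strings:

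- the first string drives the graph sampler;
- the second samples the noise of Theorem 6.1, with each coordinate clipped to $[-R,R]$;
- the output is the vector of noisy statistics.

Weak one-way functions imply one-way functions, by Yao's amplification theorem [11]. So some efficient algorithm inverts $\Phi_n$ with probability at least $0.9$, for infinitely many $n$.

Our synthesizer releases the noisy statistics without clipping, applies this inverter, and runs the graph sampler on the first string returned. It is private by post-processing. On a sampled input, the release is within total variation distance $0.1+o(1)$ of the output of $\Phi_n$. Hence inversion succeeds with probability at least $0.8-o(1)$.

When it succeeds, the output and the input agree to within $2R$ in each coordinate, unless the unclipped noise exceeded $R$. So with probability at least $0.7-o(1)$, the error is $O(D^4/\varepsilon)=O(n^{5\gamma})$. This is below $n^{1-10\gamma}$ for large $n$, so (ii) fails. □

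## 7. RELATED WORK

Efficient private synthetic graphs with provable accuracy are known for cut queries. This line runs from Gupta et al. [13] to the recent work of Eliáš et al. [7], and Peng and Xu [18] treat triangle-motif cuts. Those results concern queries on named node sets, and their error bounds are polynomial in $n$. Our statistics can be released with error $n^{o(1)}$, and the loss arises only when the output must be a graph.

Ghazi et al. [8] extend the hardness of synthetic tables to private coresets. Privacy for single attributes of a table is studied in [9], and it is the tabular counterpart of the one-bit protection handled in Section 3. We know of no earlier superpolynomial lower bound for edge-private synthesis of statistics that are invariant under graph isomorphism.

## 8. CONCLUDING REMARKS

Under the stated assumptions, the accuracy that private counting mechanisms achieve cannot in general be carried over to synthetic graphs in polynomial time. The barrier appears when a single number, the triangle count, is added to the joint degree matrix. It applies to every method, including those that consult the input graph.

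The results have limits. They are asymptotic, and the hard graphs are constructed for the purpose, so good synthesizers may exist for natural classes of networks. They exclude relative error $D^{-O(1)}$, and leave constant relative error open. Finally, for a fixed finite list of patterns, the counts take only polynomially many values, so a nonuniform lookup table suffices. Whether a uniform polynomial-time private synthesizer can match that table remains open.
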